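# Joint Beats Sequential: Sharp Recovery Thresholds for Distributional Reduction on Low-Rank Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reduction (DistR) clusters and embeds a dataset by solving one Gromov-Wasserstein problem. We show that it can recover structure that is lost when the two tasks are performed in sequence, in either order. We study exact minimizers, with inner-product similarities and quadratic loss, on $N$ samples in $\mathbb R^p$ from a balanced mixture of $n$ standard Gaussians. The centers have norm about $\Delta$, are nearly orthogonal, and are spread isotropically in a $d$-dimensional subspace. We assume that $\gamma=p/N$ has a positive finite limit, that $n\to\infty$, and that $\log n\ll d\le n\ll\sqrt N$.

In this setting DistR jumps from an uninformative clustering to an almost perfect one at $\Delta^4=4\gamma d\log n$, and no estimator is informative below this value. The same jump occurs at $\Delta^4=\gamma d^2$ for PCA followed by k-means, and at $\Delta^4=4\gamma n\log n$ for k-means followed by PCA. DistR is therefore statistically optimal, including the constant, while both pipelines lose a diverging factor when $d\ll n$. We do not claim that these minimizers can be computed efficiently.

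## 1 Introduction

A large dataset is often summarized by a few prototypes in a space of low dimension. The usual way to build such a summary is to run a dimensionality reduction (DR) method and a clustering method one after the other. The first step then decides what to discard without knowing what the second one needs.

**Joint or sequential reduction.** Van Assel et al. (2025) showed that DR and clustering are instances of a single Gromov-Wasserstein (GW) projection, which they call distributional reduction. In their experiments it compares favorably with DR then clustering (DR→C) and with clustering then DR (C→DR). A joint minimizer necessarily has the smallest joint objective, but this does not say that it is closer to the truth. We address the statistical question: *can joint reduction recover a structure that both sequential orders miss, and can any other method do better?*

**Two ways to fit noise.** PCA describes each sample by $d$ free coordinates and each feature by $d$ loadings. The k-means method allows only $\log n$ nats per sample, but uses $n$ free coordinates per feature. DistR imposes both restrictions. Our results show that the signal needed by a method is governed by the product of its two budgets.

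**Contributions.** We determine the recovery thresholds of the exact versions of these methods, with inner-product similarities and quadratic loss. The data follow the balanced, isotropic mixture of Section 2.2, with $p$ proportional to $N$ and $1\ll\log n\ll d\le n\ll\sqrt N$.

| Method | Per sample | Per feature | Threshold for $\Delta^4$ |
|---|---|---|---|
| PCA, then k-means | $d$ | $d$ | $\gamma d^2$ |
| k-means, then PCA | $\log n$ | $n$ | $4\gamma n\log n$ |
| DistR | $\log n$ | $d$ | $4\gamma d\log n$ |
| Best possible estimator | | | $4\gamma d\log n$ |

Above its threshold, a method labels almost every sample correctly. Below it, its homogeneity score tends to zero. For DR→C the loss occurs in the first step: below the threshold, no clustering rule applied to the PCA embedding is informative, whatever its computational cost.

**Outline.** Section 2 presents the methods and the model. Section 3 gives the threshold of DistR and its optimality. Section 4 treats the sequential methods. All proofs are in the appendix.

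**Notations.** We write $[n]=\{1,\dots,n\}$ and $\ell=\log n$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. All projectors are orthogonal. A clustering is a vector $a\in[n]^N$, and $P_a$ is the projector onto the vectors of $\mathbb R^N$ that are constant on each cluster. "W.h.p." means with probability tending to one.

## 2 Background on Distributional Reduction and Mixture Models

### 2.1 Joint and Sequential Reduction

Let $X=(x_1,\dots,x_N)^\top\in\mathbb R^{N\times p}$ and $G=XX^\top$.

**Distributional reduction.** With inner-product similarities and quadratic loss, the problem of Van Assel et al. (2025) is

$$
\min_{z_1,\dots,z_n\in\mathbb R^d}\ \min_{\substack{T\in\mathbb R_+^{N\times n}\\ T\mathbf 1_n=\mathbf 1_N/N}}\ \sum_{i,j,k,l}\big(G_{ij}-\langle z_k,z_l\rangle\big)^2\,T_{ik}T_{jl}. \tag{DistR}
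$$

A *DistR clustering* is any $\hat a$ such that $T_{i\hat a_i}>0$ for all $i$, where $T$ belongs to a global minimizer. Replacing $(\langle z_k,z_l\rangle)_{kl}$ by a free $n\times n$ matrix gives the semi-relaxed GW barycenter (srGWB), which clusters without reducing the dimension.

**Sequential methods.** Let $G_m$ be the best rank-$m$ approximation of $G$. It is the Gram matrix of the PCA embedding in dimension $m$.

- DR→C applies exact k-means to the PCA embedding in dimension $d$. Its clustering maximizes $\langle P_a,G_d\rangle$.
- C→DR applies exact k-means to $X$ and then embeds the centroids. Its clustering maximizes $\langle P_a,G\rangle$.

Ties may be broken by any measurable rule.

### 2.2 Low-Rank Gaussian Mixtures

The samples are

$$
x_i=\Delta\,A\,c_{y_i}+\xi_i,\qquad \xi_i\sim\mathcal N(0,I_p). \tag{1}
$$

Here $y\in[n]^N$ contains the class labels, $c_1,\dots,c_n\in\mathbb R^d$ are deterministic, and $A\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1/p)$ entries. The variables $y,A,\xi_1,\dots,\xi_N$ are independent. All parameters depend on $N\to\infty$, subject to two assumptions.

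**(A1)** $\gamma=p/N\to\gamma_\infty\in(0,\infty)$, $n\to\infty$, $d\le n$ and $n^2=o(N)$.

**(A2)** The vector $y$ is uniform on the set $\mathcal Y$ of labelings with exactly $N/n$ samples per class. Moreover $\log n=o(d)$, and

$$
\frac1n\sum_{l}c_lc_l^\top=\frac{I_d}{d},\qquad \kappa:=\max_{k,l}\big|\langle c_k,c_l\rangle-\mathbf 1_{k=l}\big|\to0 .
$$

Since $A$ is nearly an isometry, the centers are at mutual distance $(\sqrt2+o(1))\Delta$ w.h.p.

**Remark 2.1.** Typical isotropic configurations satisfy (A2). Take for $c_l$ the rows of $\sqrt{n/d}\,O$, where $O\in\mathbb R^{n\times d}$ is uniform among matrices with orthonormal columns. The Johnson–Lindenstrauss lemma gives $\kappa=O(\sqrt{\ell/d})$ w.h.p.

**Evaluation metrics.** Let $N_{kl}=\#\{i:a_i=k,\ y_i=l\}$, and let $I(a,y)$ be the mutual information of the table $(N_{kl}/N)$. Accuracy, purity and homogeneity are

$$
\operatorname{acc}(a)=\max_{\sigma}\frac1N\sum_kN_{k\sigma(k)},\qquad
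\operatorname{pur}(a)=\frac1N\sum_k\max_lN_{kl},\qquad
\hom(a,y)=\frac{I(a,y)}{\log n},
$$

where $\sigma$ ranges over permutations of $[n]$. For balanced classes, the last one is the score of Rosenberg and Hirschberg (2007) used by Van Assel et al. (2025).

An estimator $\hat a\in[n]^N$ *recovers the classes* if $\operatorname{acc}(\hat a)\to1$ in probability. It is *uninformative* if $\hom(\hat a,y)\to0$ in probability, which also forces its accuracy to vanish. Throughout, $\varepsilon\in(0,1)$ is fixed and

$$
\tau_r=2\sqrt{\gamma\,r\log n}.
$$

## 3 The Threshold of Distributional Reduction

**From couplings to clusterings.** Van Assel et al. (2025, Theorem 4.1) prove by concavity that srGWB has a hard optimal assignment. For Gram matrices, the argument extends to a constraint on the dimension. Define

$$
\Psi_r(a)=N^{-2}\max\big\{\|QGQ\|_F^2:\ Q\text{ a projector},\ Q\preceq P_a,\ \operatorname{rank}Q\le r\big\}.
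$$

**Lemma 3.1.** *Every DistR clustering maximizes $\Psi_d$, and its membership matrix is an optimal coupling. The same holds for srGWB with $\Psi_n$.*

Our main result is the following (proof in Appendix C).

**Theorem 3.2.** *Assume (A1) and (A2).*

*(i) If $\Delta^2\ge(1+\varepsilon)\tau_d$, every DistR clustering recovers the classes. Moreover, for a minimizer with hard assignment $\hat a$, the matrices*

$$
\hat K=\big(\langle z_{\hat a_i},z_{\hat a_j}\rangle\big)_{ij},\qquad K^\star=(\gamma d+\Delta^2)\big(\langle c_{y_i},c_{y_j}\rangle\big)_{ij}
$$

*satisfy $\|\hat K-K^\star\|_F/\|K^\star\|_F\to0$ in probability.*

*(ii) If $\Delta^2\le(1-\varepsilon)\tau_d$, every estimator is uninformative, even one that knows $\Delta$ and $c_1,\dots,c_n$.*

DistR is given only $n$ and $d$. It nevertheless has the same threshold as the best estimator that knows the latent configuration. Above the threshold it solves both of its tasks: it finds the classes, and it finds their geometry up to scale.

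**Why the transition is abrupt.** Near the threshold, $\Psi_d$ is essentially an affine function of an energy $\mathcal E$. The true labeling has energy about $\Delta^2$, and the best fit to pure noise has energy about $\tau_d$. The main step is to control everything in between. We attach to each clustering a *core*, made of the samples whose class is well represented in their cluster. If the core contains a fraction $f$ of the samples, then

$$
\mathcal E\le\sqrt{f\Delta^4+(1-f)\tau_d^2}+o(\Delta^2+\tau_d). \tag{2}
$$

Away from the threshold, an optimizer must therefore have $f$ close to $0$ or to $1$.

The scale $\sqrt{d\log n}$ does not rely on (A2). The next bound allows arbitrary centers and class sizes.

**Proposition 3.3.** *Assume (A1). Let $x_i=A\mu_{y_i}+\xi_i$, where $y$ is any labeling with no empty class and $\mu_1,\dots,\mu_n\in\mathbb R^d$ are distinct. Put $\lambda=\|N^{-1}\sum_i\mu_{y_i}\mu_{y_i}^\top\|$. W.h.p., every DistR clustering satisfies*

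$$
1-\operatorname{pur}(\hat a)\le C(1+\lambda)^2\,\frac{\sqrt{d\log n}+\log n}{\min_{k\ne l}|\mu_k-\mu_l|^2},
$$

*where $C$ depends only on $\gamma_\infty$.*

**Related work.** Chang (1983) observed that leading principal components can miss the directions that separate clusters. Reduced k-means (De Soete and Carroll, 1994) is an early joint method, and Terada (2014) proved its consistency in fixed dimension. Our mechanism differs from Chang's. In (1) the population principal subspace is the right one, and the sequential methods fail by overfitting.

The closest results concern centers that span about $n$ dimensions. Lesieur et al. (2016) predicted the value $\tau_n$ for the information threshold with many clusters. Banks et al. (2018) proved bounds that locate it within a factor $\sqrt2$, and showed that exhaustive search can beat PCA. Even et al. (2024) obtained its order for growing $n$ and showed that exact k-means attains this order. In that setting clustering first is already optimal, so a separation from both pipelines requires $d\ll n$.

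Other work on GW reduction studies deterministic assignments (Clark et al., 2024; Murray and Pickarski, 2024), quantization rates (Beier and Eckstein, 2026) and network estimation (Dufour et al., 2026).

Abrupt transitions of this kind are known in sparse estimation (Niles-Weed and Zadik, 2020). Our proofs borrow two devices. One is first-moment counting under the planted law (Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2023). The other is the use of concentration to amplify an exponentially small probability (Frieze, 1990).

## 4 Thresholds of the Sequential Methods

### 4.1 Clustering First

**Theorem 4.1.** *Assume (A1) and (A2). The C→DR clustering recovers the classes if $\Delta^2\ge(1+\varepsilon)\tau_n$. It is uninformative if $\Delta^2\le(1-\varepsilon)\tau_n$. If in addition $\Delta^2=o(d)$, both statements also hold for srGWB.*

The threshold does not depend on $d$, so k-means gains nothing from the low dimension of the centers. The statement on srGWB shows that the advantage of DistR near $\tau_d$ comes from the dimension constraint. The GW loss alone does not provide it.

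### 4.2 Dimensionality Reduction First

For fixed $d$, the value $\Delta^2=\sqrt\gamma\,d$ is the classical transition below which leading eigenvectors become orthogonal to the signal (Baik et al., 2005; Paul, 2007). Orthogonality does not exclude that a nonlinear rule could decode the labels from the embedding. We exclude this by bounding the Shannon mutual information $\mathbb I$, with $d$ growing (proof in Appendix D).

**Theorem 4.2.** *Assume (A1) and (A2).*

*(i) If $\Delta^2\ge(1+\varepsilon)\sqrt\gamma\,d$, the DR→C clustering recovers the classes.*

*(ii) If $\Delta^2\le(1-\varepsilon)\sqrt\gamma\,d$, then for large $N$ and all $1\le m\le\min(N,p)$,*

$$
\mathbb I(y;G_m)\le C\,m\,\Delta^4/d,
$$

*where $C$ depends only on $\varepsilon$ and $\gamma_\infty$. If also $m\Delta^4=o(Nd\log n)$, every estimator computed from $G_m$ is uninformative.*

The last condition holds for all $m\le n$. Part (ii) thus also covers spectral clustering from the $n$ leading eigenvectors of $G$. Combining the three theorems gives the separation.

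**Corollary 4.3.** *Assume (A1), (A2) and $d=o(n)$. Let $\Delta^2=\rho\,\tau_d$ for a fixed $\rho>1$. Then DistR recovers the classes. In contrast, k-means, srGWB, and every estimator computed from $G_m$ with $m=o(N)$ are uninformative.*

The sequential thresholds for $\Delta^2$ exceed $\tau_d$ by the factors $\sqrt{n/d}$ and $\sqrt{d/(4\log n)}$. For $d=\lceil\sqrt n\rceil$, both factors are $n^{1/4-o(1)}$.

## 5 Conclusion

On the mixtures of Section 2.2, the DistR objective reaches the statistical limit of clustering. When $d\ll n$, both sequential orders fall short of it by a diverging factor.

These results concern global minimizers. For full-rank centers there is evidence that recovery well below the spectral threshold is computationally hard (Lesieur et al., 2016; Even et al., 2024), and we prove nothing about the alternating solvers used in practice. The sharp thresholds also require $d\gg\log n$ and inner-product similarities. Planar embeddings and neighbor embedding losses remain to be studied.

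## References

- D. Achlioptas, A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. *FOCS*.
- J. Baik, G. Ben Arous, S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- D. Bakry, M. Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory* 64.
- F. Beier, S. Eckstein (2026). Gromov-Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- W.-C. Chang (1983). On using principal components before separating a mixture of two multivariate normal distributions. *Applied Statistics* 32.
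- R. Clark, T. Needham, T. Weighill (2024). Generalized dimension reduction using semi-relaxed Gromov-Wasserstein distance. arXiv:2405.15959.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*.
- G. De Soete, J. D. Carroll (1994). K-means clustering in a low-dimensional Euclidean space. *New Approaches in Classification and Data Analysis*.
- C. Dufour, U. Naepels, L. Santoro (2026). Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223.
- B. Even, C. Giraud, N. Verzelen (2024). Computation-information gap in high-dimensional clustering. *COLT*.
- A. Frieze (1990). On the independence number of random graphs. *Discrete Math.* 81.
- Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, L. Zdeborová (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*.
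- E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, I. Zadik (2023). Sharp thresholds in inference of planted subgraphs. *COLT*.
- R. Murray, A. Pickarski (2024). On probabilistic embeddings in optimal dimension reduction. arXiv:2408.02433.
- J. Niles-Weed, I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.
- D. Paul (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17.
- A. Rosenberg, J. Hirschberg (2007). V-measure: a conditional entropy-based external cluster evaluation measure. *EMNLP-CoNLL*.
- Y. Terada (2014). Strong consistency of reduced k-means clustering. *Scand. J. Statist.* 41.
- H. Van Assel, C. Vincent-Cuaz, N. Courty, R. Flamary, P. Frossard, T. Vayer (2025). Distributional reduction: unifying dimensionality reduction and clustering with Gromov-Wasserstein. *TMLR*. arXiv:2402.02239.

## Appendix

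**Outline of the appendix.**

- Appendix A collects elementary estimates.
- Appendix B proves inequality (2) and describes the maximizers of the energy.
- Appendix C proves the results of Section 3 and Theorem 4.1.
- Appendix D proves Theorem 4.2.

Constants $c,C>0$ depend only on $\gamma_\infty$ and $\varepsilon$. All $o(\cdot)$ terms are deterministic and uniform over the clusterings and matrices concerned. We work conditionally on $y$, except when discussing its posterior law or its mutual information with the data.

## A Preliminary Estimates

We use three standard facts (Boucheron et al., 2013; Davidson and Szarek, 2001). Let $g$ be a standard Gaussian vector and $x>0$.

- **(F1)** If $F$ is 1-Lipschitz, each of the events $\pm(F(g)-\mathbb EF(g))\ge x$ has probability at most $e^{-x^2/2}$.
- **(F2)** For $j\ge k$, the singular values of a standard Gaussian $j\times k$ matrix all lie within $\sqrt k+x$ of $\sqrt j$, with probability at least $1-2e^{-x^2/2}$.
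- **(F3)** For symmetric $M$, we have $g^\top Mg-\operatorname{Tr}M\le2\|M\|_F\sqrt x+2\|M\|x$ with probability at least $1-e^{-x}$.

For $a\in\mathcal Y$, put $V_a=\sqrt{d/N}\,(c_{a_1},\dots,c_{a_N})^\top$ and $\Pi_a=V_aV_a^\top$. By (A2), $\Pi_a$ is a projector of rank $d$, and $\Pi_a\preceq P_a$. Write $V=V_y$ and $\Pi=\Pi_y$. The columns of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, with

$$
\Sigma=I+\beta\Pi,\qquad\beta=\frac{\Delta^2}{\gamma d}.
$$

Let $W=G/N-\gamma\Sigma$. The *overlap* and the *energy* of a projector $Q$ are

$$
q(Q)=\frac{\langle Q,\Pi\rangle}{d}\in[0,1],\qquad
\mathcal E(Q)=\langle Q,G/N-\gamma I\rangle=\Delta^2q(Q)+\langle Q,W\rangle .
$$

### A.1 Scores

Let $N_k=\sum_lN_{kl}$. For nonempty clusters put $\pi_{kl}=N_{kl}/N_k$, and define $\chi(a)=\sum_k\frac{N_k}{N}\sum_l\pi_{kl}^2$. Clearly $\chi(a)\le\operatorname{pur}(a)$.

**Lemma A.1.** *Assume (A1) and (A2).*

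*(i) $q(P_a)\le\chi(a)+\kappa$ and $\operatorname{acc}(a)\ge3\operatorname{pur}(a)-2$. In particular, $q(P_a)\to1$ implies $\operatorname{acc}(a)\to1$.*

*(ii) There are $e^{o(N\ell)}$ tables $(N_{kl})$. Consider a table of homogeneity $h$. For fixed $y$, at most $e^{(1-h)N\ell}$ clusterings $a$ produce it. For fixed $a$, at most $e^{(1-h)N\ell}$ labelings $y\in\mathcal Y$ produce it. Finally, $\#\mathcal Y=e^{(1-o(1))N\ell}$.*

*Proof.* (i) Nonnegative weights $w_l$ with sum at most one satisfy

$$
\Big|\sum_lw_lc_l\Big|^2\le\sum_lw_l^2+\kappa. \tag{3}
$$

The first claim follows, since $q(P_a)=\sum_k\frac{N_k}N|\sum_l\pi_{kl}c_l|^2$.

Now map each nonempty cluster to a most frequent class in it. The image has at least $n\operatorname{pur}(a)$ elements, so at least $n(2\operatorname{pur}(a)-1)$ classes have exactly one preimage. Match these classes with their preimages. At most $N(1-\operatorname{pur}(a))$ of their samples are mislabeled, which gives the second claim.

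(ii) There are at most $(N+1)^{n^2}$ tables. Moreover $n^2\log N=o(N\ell)$, as one sees by treating $n\le N^{1/4}$ and $n>N^{1/4}$ separately. The two counts are products of multinomial coefficients. Each is at most $e^{NH}$, where $H$ is the corresponding conditional entropy of the table, and $H\le\ell-I(a,y)$. Finally, the balanced multinomial coefficient is the largest one, so $\#\mathcal Y\ge n^N/(N+1)^n$. ∎

### A.2 Deviations

Let $B$ be a fixed symmetric matrix and $u>0$. Apply (F3) to $p$ diagonal copies of $\Sigma^{1/2}B\Sigma^{1/2}$, whose Frobenius norm is at most $\|B\Sigma\|_F$. With probability at least $1-e^{-uN\ell}$,

$$
\langle B,W\rangle\le2\sqrt{\gamma u\ell}\,\|B\Sigma\|_F+2u\ell\,\|B\|\,\|\Sigma\|. \tag{4}
$$

This holds for any column covariance $\Sigma$. Under (A2) we have $\|B\Sigma\|_F\le\|B\|_F+\beta\sqrt d\,\|B\|$ and $\ell=o(d)$. For $\|B\|\le2$ and bounded $u$, inequality (4) therefore implies

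$$
\langle B,W\rangle\le2\sqrt{\gamma u\ell}\,\|B\|_F+o(\Delta^2+\tau_d). \tag{5}
$$

**Rounding.** Call $B$ an *$a$-block matrix* if $B_{ij}=K_{a_ia_j}$ for a symmetric $K$. Every projector $Q\preceq P_a$ has this form. If $\|B\|\le1$, we may take the entries of $K$ in $[-1,1]$ and round them to $N^{-3}\mathbb Z$. There are $e^{o(N\ell)}$ rounded matrices $K$.

Rounding moves $B$ by at most $N^{-2}$ in Frobenius norm. The same is true of any matrix obtained from $B$ by setting some entries to zero. By (F2), $\|W\|\le C_0\|\Sigma\|$ w.h.p. On this event, rounding changes inner products with $W$ by at most $C_0\|\Sigma\|N^{-3/2}$. This error is absorbed in all bounds below.

**Lemma A.2.** *Assume (A1), and let the columns of $X$ be i.i.d. $\mathcal N(0,\Sigma)$ for any $\Sigma$. W.h.p.,*

$$
R:=\max_a\|P_aWP_a\|_F\le C\|\Sigma\|\sqrt\ell .
$$

*Proof.* Apply (4) with $u=2$ to the $n^Ne^{o(N\ell)}$ rounded block matrices. W.h.p., every block matrix with $\|B\|\le1$ satisfies $\langle B,W\rangle\le C\|\Sigma\|(\sqrt\ell\,\|B\|_F+\ell)$. Choosing $B=P_aWP_a/(C_0\|\Sigma\|)$ gives

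$$
R^2\le C\|\Sigma\|\sqrt\ell\,R+CC_0\|\Sigma\|^2\ell,
$$

which implies the claim. ∎

## B The Energy Landscape

Assume (A1) and (A2). We treat two families of *admissible pairs* $(a,Q)$ together.

- In the *joint family*, $r=d$ and $Q\preceq P_a$ is any projector of rank at most $d$. We put $\mathcal E^\star=\max_{a\in\mathcal Y}\mathcal E(\Pi_a)$.
- In the *clustering family*, $r=n$ and $Q=P_a$. We put $\mathcal E^\star=\max_{a\in\mathcal Y}\mathcal E(P_a)$.

In both cases let $S=\Delta^2+\tau_r$.

### B.1 Cores

Call a pair $(k,l)$ *heavy* if $\pi_{kl}\ge1/\ell$. Let $\mathcal H$ be the set of samples $i$ such that $(a_i,y_i)$ is heavy. The *core* of $a$ is the partial labeling $(\mathcal H,a|_{\mathcal H})$. Let $D$ be the diagonal projector onto $\mathcal H$, and define

$$
f=f(a)=\frac{\#\mathcal H}N,\qquad\alpha=\frac{\|DQD\|_F}{\sqrt r}\in[0,1].
$$

**Lemma B.1.** *There are $e^{o(N\ell)}$ cores, and each is the core of at most $e^{(1-f)N\ell}$ clusterings. Every admissible pair satisfies $q(Q)\le\alpha\sqrt f+o(1)$.*

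*Proof.* There are at most $2^{n^2}$ possible sets of heavy pairs, and each has at most $n\ell$ elements. Fix one, and let $e_l$ be the number of its pairs with class $l$. A sample of class $l$ is either outside $\mathcal H$ or has one of $e_l$ labels. By the arithmetic-geometric mean inequality, this leaves at most

$$
\prod_l(1+e_l)^{N/n}\le(1+\ell)^N
$$

cores. This proves the first count. The second is immediate.

Consider the joint family. Applying (3) to the pairs that are not heavy gives

$$
\|Q(I-D)V\|_F^2\le\|P_a(I-D)V\|_F^2\le d\,(1/\ell+\kappa)=o(d).
$$

Since $0\preceq D\Pi D\preceq I$, we have $\|D\Pi D\|_F^2\le\operatorname{Tr}(D\Pi D)\le(1+\kappa)df$. Hence

$$
\|QDV\|_F^2=\langle DQD,D\Pi D\rangle\le d\,\alpha\sqrt{(1+\kappa)f}.
$$

As $q(Q)=\|QV\|_F^2/d$, the triangle inequality gives the claim.

For the clustering family, apply the deterministic bound just proved with $d=n$ and with the standard basis of $\mathbb R^n$ as centers. The overlap of $P_a$ is then $\chi(a)$, so $\chi(a)\le\alpha\sqrt f+o(1)$. We conclude with Lemma A.1(i). ∎

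**Proposition B.2.** *W.h.p., all admissible pairs satisfy*

$$
\langle DQD,W\rangle\le o(S), \tag{6}
$$

$$
\langle Q,W\rangle\le\tau_r\sqrt{(1-f)(1-\alpha^2)}+o(S), \tag{7}
$$

$$
\langle Q,W\rangle\le\tau_r\sqrt{1-\hom(a,y)}+o(S). \tag{8}
$$

*Consequently,*

$$
\mathcal E(Q)\le\sqrt{f\Delta^4+(1-f)\tau_r^2}+o(S). \tag{9}
$$

*Proof.* Choose $\eta\to0$ such that $e^{\eta N\ell/2}$ exceeds the product of the numbers of cores, of tables and of rounded matrices $K$. We apply (5) three times. Each union bound fails with probability at most $e^{-\eta N\ell/2}$.

The matrix $DQD$ depends only on the core and on $K$. Taking $u=\eta$ gives (6).

The matrix $B=Q-DQD$ is a difference of two matrices between $0$ and $I$, so $\|B\|\le1$. Also

$$
\|B\|_F^2=\|Q\|_F^2-\|DQD\|_F^2\le r(1-\alpha^2).
$$

Take $u=1-f+\eta$ and sum over cores, their completions and rounded $K$. Adding (6) gives (7).

For (8), take $B=Q$ and $u=1-\hom(a,y)+\eta$, and count with Lemma A.1(ii).

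Finally, (7) and Lemma B.1 give

$$
\mathcal E(Q)\le\alpha\cdot\Delta^2\sqrt f+\sqrt{1-\alpha^2}\cdot\tau_r\sqrt{1-f}+o(S).
$$

The Cauchy–Schwarz inequality yields (9). ∎

### B.2 The Posterior Below the Threshold

Suppose in this subsection that $\rho:=\Delta^2/\tau_d\le1$, so that $\beta\to0$. Let $\mathbb P_0$ be the law of $X$ when $\Delta=0$. The likelihood ratio of $a\in\mathcal Y$ with respect to $\mathbb P_0$ is

$$
\Lambda_a=(1+\beta)^{-pd/2}e^{t\langle\Pi_a,G\rangle},\qquad t=\frac{\beta}{2(1+\beta)}.
$$

The unconditional law of $X$ has density $\bar\Lambda=(\#\mathcal Y)^{-1}\sum_a\Lambda_a$. In particular $\mathbb P(\bar\Lambda<1/N)\le1/N$.

Call $a\in\mathcal Y$ *typical* if $|\mathcal E(\Pi_a)-\Delta^2|\le1$. The true labeling is typical w.h.p., since its energy has mean $\Delta^2$ and variance $O(d/N)$. A direct computation gives

$$
\log\Lambda_a=\frac{pd}2\big(\beta-\log(1+\beta)\big)+tN\big(\mathcal E(\Pi_a)-\Delta^2\big).
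$$

Since $\beta-\log(1+\beta)\le\beta^2/2$ and $pd\beta^2/4=\rho^2N\ell$, every typical $a$ satisfies

$$
\Lambda_a\le e^{(\rho^2+o(1))N\ell}. \tag{10}
$$

**Lemma B.3.** *If $\rho\le1$, then $\bar\Lambda\le e^{o(N\ell)}$ w.h.p. If $\rho\le1-\varepsilon$ and $y'$ is drawn from the posterior, independently of $y$ given $X$, then $q(\Pi_{y'})\to0$ in probability.*

*Proof.* Let $\Omega$ be the event that (6) holds for the joint family. We first show that, uniformly in $a\in\mathcal Y$,

$$
\mathbb P(\Omega\cap\{a\text{ is typical}\}\mid y)\le e^{-(\rho^2(1-f)-o(1))N\ell}. \tag{11}
$$

Take $Q=\Pi_a$ and $B=Q-DQD$. Put $v=\sqrt{1-f}$ and $w=\sqrt{1-\alpha^2}$, so that $1-\alpha\sqrt f\ge(v^2+w^2)/2$. There is a positive sequence $\zeta\to0$ with the following two properties. If $\Omega$ holds and $a$ is typical, then Lemma B.1 gives

$$
\langle B,W\rangle\ge\tau_d\big(\rho(v^2+w^2)/2-\zeta\big).
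$$

For $u\le1$, inequality (5) gives, with probability at least $1-e^{-uN\ell}$,

$$
\langle B,W\rangle\le\tau_d\big(\sqrt u\,w+\zeta\big).
$$

Let $\theta=5\sqrt\zeta$. If $\rho v\le\theta$, then (11) is trivial. Otherwise $v>\theta$, and we take $\sqrt u=\rho v-\theta$. Considering $w\ge v/2$ and $w<v/2$ separately, we find

$$
\frac{\rho(v^2+w^2)}2-\sqrt u\,w=\frac{\rho(v-w)^2}2+\theta w\ge\frac{\theta^2}8>2\zeta .
$$

The two bounds on $\langle B,W\rangle$ are thus incompatible. Since $u\ge\rho^2v^2-2\theta$, this proves (11).

For $f_0\in[0,1]$, let $M_{f_0}=(\#\mathcal Y)^{-1}\sum\Lambda_a$, where the sum is over typical $a$ with $f(a)\ge f_0$. By (10), (11) and Lemma B.1, one core contributes at most

$$
\exp\Big(N\ell\big[-1+(1-f)+\rho^2-\rho^2(1-f)+o(1)\big]\Big)
$$

to $\mathbb E[\mathbf 1_\Omega M_{f_0}\mid y]$. The bracket equals $-f(1-\rho^2)+o(1)$. Summing over cores,

$$
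\mathbb E[\mathbf 1_\Omega M_{f_0}]\le e^{-(f_0(1-\rho^2)-o(1))N\ell}. \tag{12}
$$

The ratio $M_0/\bar\Lambda$ is the posterior probability of being typical. Its mean tends to one, so $\bar\Lambda\le2M_0$ w.h.p. Markov's inequality and (12) give the first claim.

Now let $\rho\le1-\varepsilon$ and fix $f_0>0$. Then

$$
\mathbb P(f(y')\ge f_0)\le\mathbb P(y'\text{ is not typical})+\mathbb P(\Omega^c)+\mathbb P(\bar\Lambda<1/N)+N\,\mathbb E[\mathbf 1_\Omega M_{f_0}]\to0 .
$$

The second claim follows from Lemma B.1. ∎

### B.3 Maximizers of the Energy

**Lemma B.4.** *For both families and any $\Delta$, w.h.p. $\mathcal E^\star\ge\max(\Delta^2,\tau_r)-o(S)$.*

*Proof.* We have $q(\Pi)=q(P_y)=1$. Applying (5) with $u=1/\ell$ to $-\Pi$ or $-P_y$ gives $\mathcal E^\star\ge\Delta^2-o(S)$.

For the other bound, consider first the joint family. The function $F(X)=\max_{a\in\mathcal Y}\|\Pi_aX\|_F$ is a 1-Lipschitz seminorm, and $F^2=N(\gamma d+\mathcal E^\star)$.

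In the auxiliary model with $\rho=1$, w.h.p. the true labeling is typical and $\bar\Lambda\le e^{o(N\ell)}$. Changing measure gives $\mathbb P_0(\mathcal E^\star\ge\tau_d-1)\ge e^{-o(N\ell)}$. By (F1),

$$
\mathbb E_0F\ge\sqrt{N(\gamma d+\tau_d-1)}-o(\sqrt{N\ell}).
$$

Let $\Xi$ be a standard Gaussian matrix and $M$ any fixed matrix. We have $2F(\Xi)\le F(M+\Xi)+F(M-\Xi)$, so $\mathbb EF(M+\Xi)\ge\mathbb E_0F$. By (F1), $F(M+\Xi)\ge\mathbb E_0F-\sqrt N$ w.h.p., uniformly in $M$. Squaring gives

$$
\mathcal E^\star\ge\tau_d-o(\sqrt{d\ell})=(1-o(1))\tau_d
$$

for $X=M+\Xi$. We apply this conditionally on the signal in (1).

For the clustering family, run the same argument with an auxiliary model whose centers are the standard basis of $\mathbb R^n$. There $d=n$ and $\Pi_a=P_a$. The conclusion holds for every $M$, so it applies to the original model. ∎

**Proposition B.5.** *Let $(\hat a,\hat Q)$ be a random admissible pair such that $\mathcal E(\hat Q)\ge\mathcal E^\star-o(S)$ w.h.p.*

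*(i) If $\Delta^2\ge(1+\varepsilon)\tau_r$, then $q(\hat Q)\to1$ in probability and $\hat a$ recovers the classes.*

*(ii) If $\Delta^2\le(1-\varepsilon)\tau_r$, then $\hat a$ is uninformative.*

*Proof.* By (9) and Lemma B.4, w.h.p.

$$
\max(\Delta^2,\tau_r)-o(S)\le\mathcal E(\hat Q)\le\sqrt{f\Delta^4+(1-f)\tau_r^2}+o(S).
$$

In case (i) this forces $f\to1$. Then (7) gives $\mathcal E(\hat Q)\le\Delta^2q(\hat Q)+o(S)$, so $q(\hat Q)\to1$. Since $q(P_{\hat a})\ge q(\hat Q)$, Lemma A.1(i) applies.

In case (ii) it forces $f\to0$, and so $q(\hat Q)\to0$ by Lemma B.1. Thus $\langle\hat Q,W\rangle\ge(1-o(1))\tau_r$, and (8) gives $\hom(\hat a,y)\to0$. ∎

## C Proofs of the Results in Section 3 and of Theorem 4.1

### C.1 Proof of Lemma 3.1

Fix $T$, with columns $T_k$ of mass $h_k$. Let $\tilde T$ have columns $T_k/\sqrt{h_k}$, with $0/0=0$, and let $Y$ have rows $\sqrt{h_k}\,z_k^\top$. The objective equals

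$$
N^{-2}\|G\|_F^2-2\langle\tilde T^\top G\tilde T,YY^\top\rangle+\|YY^\top\|_F^2 .
$$

By the Eckart–Young theorem, its minimum over the prototypes is $N^{-2}\|G\|_F^2-\psi(T)^2$. Here $\psi(T)^2$ is the sum of the squares of the $d$ largest eigenvalues of $\tilde T^\top G\tilde T$, or equivalently of $X^\top\tilde T\tilde T^\top X$. Therefore

$$
\psi(T)=\max\Big\{\sum_k\frac{T_k^\top XBX^\top T_k}{h_k}:\ B\succeq0,\ \operatorname{rank}B\le d,\ \|B\|_F\le1\Big\}.
$$

Each summand is a nonnegative quadratic form divided by a linear form, so $\psi$ is convex.

Let $T^a$ be the membership matrix of $a$, with nonzero entries $1/N$. For this matrix $\tilde T\tilde T^\top=P_a/N$, and eigenvalue interlacing gives $\psi(T^a)^2=\Psi_d(a)$. Every $T$ is the convex combination of the $T^a$ with weights $\prod_i(NT_{ia_i})$. If $T$ maximizes $\psi$, then so does every $T^a$ of positive weight.

For srGWB the optimal target matrix is positive semidefinite, so the problem is the case $d=n$. ∎

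Below, $\hat Q$ denotes a projector attaining $\Psi_d(\hat a)$.

### C.2 Proof of Proposition 3.3

Let $M\in\mathbb R^{N\times d}$ have rows $\mu_{y_i}^\top$. The column covariance is $\Sigma=I+\Theta$, with $\Theta=MM^\top/p$ and $\|\Sigma\|=1+\lambda/\gamma$. Choose a rank-$d$ projector $\Pi\preceq P_y$ whose range contains that of $\Theta$.

By Lemma 3.1, $\|\hat QG\hat Q\|_F\ge\|\Pi G\Pi\|_F$. Substitute $G/N=\gamma\Sigma+W$, expand the squares and use Lemma A.2. W.h.p.,

$$
\gamma^2\big(\|\Pi\Sigma\Pi\|_F^2-\|\hat Q\Sigma\hat Q\|_F^2\big)\le4\gamma\|\Sigma\|\sqrt d\,R+R^2\le C\|\Sigma\|^2(\sqrt{d\ell}+\ell). \tag{13}
$$

On the other hand,

$$
\|\Pi\Sigma\Pi\|_F^2-\|\hat Q\Sigma\hat Q\|_F^2\ge2\langle I-\hat Q,\Theta\rangle+\|\Theta\|_F^2-\|\hat Q\Theta\hat Q\|_F^2 . \tag{14}
$$

The right side is at least $2\langle I-P_{\hat a},\Theta\rangle$. Finally,

$$
\gamma\langle I-P_{\hat a},\Theta\rangle=\sum_k\frac{N_k}{2N}\sum_{l,l'}\pi_{kl}\pi_{kl'}|\mu_l-\mu_{l'}|^2\ge\frac{1-\operatorname{pur}(\hat a)}2\min_{l\ne l'}|\mu_l-\mu_{l'}|^2 .
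$$

Combining these inequalities proves the result. ∎

### C.3 Proof of Theorem 3.2(i)

By passing to subsequences, it suffices to treat the cases $\inf\beta>0$ and $\beta\to0$.

Suppose $\inf\beta>0$. Use (13) and (14) with $\Theta=\beta\Pi$. Since $\|\hat Q\Pi\hat Q\|_F^2\le d\,q(\hat Q)$, they give

$$
(2\beta+\beta^2)\,d\,(1-q(\hat Q))\le C(1+\beta)^2(\sqrt{d\ell}+\ell).
$$

Hence $q(\hat Q)\to1$, and Lemma A.1(i) gives recovery.

Suppose $\beta\to0$. Every projector satisfies

$$
N^{-2}\|QGQ\|_F^2=\gamma^2\operatorname{rank}Q+2\gamma\,\mathcal E(Q)+\|Q(\gamma\beta\Pi+W)Q\|_F^2 .
$$

Compare $\hat Q$ with the rank-$d$ projectors $\Pi_a$, $a\in\mathcal Y$. This gives, w.h.p.,

$$
\mathcal E(\hat Q)\ge\mathcal E^\star-\frac{(\gamma\beta\sqrt d+R)^2}{2\gamma}\ge\mathcal E^\star-C(\beta\Delta^2+\ell)=\mathcal E^\star-o(S). \tag{15}
$$

Proposition B.5 then gives $q(\hat Q)\to1$ and recovery.

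It remains to treat the embedding. For a hard assignment, $\hat K$ is a best rank-$d$ approximation of $P_{\hat a}GP_{\hat a}$. It therefore equals $\hat QG\hat Q$ for a valid choice of $\hat Q$. Also $K^\star=p\,\Pi\Sigma\Pi$, whose Frobenius norm is $p(1+\beta)\sqrt d$. Thus

$$
\|\hat K-K^\star\|_F\le NR+2p(1+\beta)\|\hat Q-\Pi\|_F .
$$

We conclude with Lemma A.2 and $\|\hat Q-\Pi\|_F^2\le2d(1-q(\hat Q))$. ∎

### C.4 Proof of Theorem 3.2(ii)

Fix $h\in(0,1)$ and an integer $s>1/h$. Given $X$, draw $y^1,\dots,y^s$ independently from the posterior. Let $\mathcal A$ be the event that some $a\in[n]^N$ has $\hom(a,y^j)\ge h$ for all $j$. For any estimator $\hat a$, Jensen's inequality gives

$$
\mathbb P\big(\hom(\hat a,y)\ge h\big)^s\le\mathbb P(\mathcal A).
$$

We show that $\mathbb P(\mathcal A)\to0$.

By Lemma B.3, there is a sequence $\theta\to0$ for which the following event $\mathcal B$ holds w.h.p.: every $y^j$ is typical, $\bar\Lambda\ge1/N$, and $\langle\Pi_{y^i},\Pi_{y^j}\rangle\le\theta d$ for $i\ne j$.

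With respect to $\mathbb P_0$ and independent uniform labelings, $(X,y^1,\dots,y^s)$ has density $\bar\Lambda^{1-s}\prod_j\Lambda_{y^j}$. By (10), this density is at most $e^{(s\rho^2+o(1))N\ell}$ on $\mathcal B$.

Fix labelings with pairwise overlaps as in $\mathcal B$, and let $B=s^{-1}\sum_j\Pi_{y^j}$. Then $\|B\|\le1$ and $\|B\|_F^2\le d(1/s+\theta)$. If they are all typical, then $\langle B,G/N-\gamma I\rangle\ge\rho\tau_d-1$. By (5) with $\Sigma=I$, this has $\mathbb P_0$-probability at most $e^{-(s\rho^2-o(1))N\ell}$.

Finally, by Lemma A.1(ii) and a union bound over $a$, independent uniform labelings satisfy $\mathcal A$ with probability at most $e^{(1-sh+o(1))N\ell}$. Multiplying the three bounds,

$$
\mathbb P(\mathcal A\cap\mathcal B)\le e^{(1-sh+o(1))N\ell}\to0 .
$$

Since $\mathcal B$ holds w.h.p., the proof is complete. ∎

### C.5 Proof of Theorem 4.1

The k-means clustering maximizes $\langle P_a,G\rangle/N=\gamma\operatorname{rank}P_a+\mathcal E(P_a)$. Balanced clusterings have the largest possible rank, so $\mathcal E(P_{\hat a})\ge\mathcal E^\star$. Proposition B.5 applies to the clustering family.

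For srGWB, $\hat a$ maximizes $\|P_aGP_a\|_F$, and $\Delta^2=o(d)$ means $\beta\to0$. The computation leading to (15) applies with $\hat Q=P_{\hat a}$ and with $P_a$ in place of $\Pi_a$. We conclude again with Proposition B.5. ∎

## D Proof of Theorem 4.2

Put $b=\beta\sqrt\gamma=\Delta^2/(\sqrt\gamma\,d)$. Let the columns of $V_\perp$ complete those of $V$ to an orthonormal basis. Then

$$
X=\sqrt{1+\beta}\,V\Gamma_1+V_\perp\Gamma_2,
$$

where $\Gamma_1\in\mathbb R^{d\times p}$ and $\Gamma_2\in\mathbb R^{(N-d)\times p}$ are independent standard Gaussian matrices.

### D.1 Proof of Part (i)

Here $b\ge1+\varepsilon$.

**Step 1: $d$ eigenvalues leave the bulk.** Let $x_+=(1+\sqrt{\gamma_\infty})^2$ and $z=N(x_++\theta)$, with $\theta>0$ fixed. By (F2), w.h.p. $J=(zI-\Gamma_2^\top\Gamma_2)^{-1}$ is positive definite and $\|J\|\le2/(\theta N)$.

The matrix $X^\top X-zI$ is congruent to $(1+\beta)J^{1/2}\Gamma_1^\top\Gamma_1J^{1/2}-I$. It therefore has $d$ positive eigenvalues as soon as

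$$
(1+\beta)\,\Gamma_1J\Gamma_1^\top\succ I_d. \tag{16}
$$

Condition on $\Gamma_2$. Apply (F3) with $x=5d$ to $\pm J$, on a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points. This gives $\|\Gamma_1J\Gamma_1^\top-(\operatorname{Tr}J)I_d\|=O(\sqrt{d/N})$ w.h.p.

The spectral distribution of $\Gamma_2^\top\Gamma_2/N$ converges to the Marchenko–Pastur law $\nu$ with ratio $\gamma_\infty$. This law has right edge $x_+$ and satisfies $\int(x_+-x)^{-1}d\nu(x)=1/(\gamma_\infty+\sqrt{\gamma_\infty})$. Hence $\operatorname{Tr}J$ converges in probability, and its limit tends to $\sqrt{\gamma_\infty}/(1+\sqrt{\gamma_\infty})$ as $\theta\downarrow0$. Now

$$
(1+\beta)\frac{\sqrt\gamma}{1+\sqrt\gamma}=\frac{b+\sqrt\gamma}{1+\sqrt\gamma}\ge1+c .
$$

So (16) holds w.h.p. for small enough $\theta$. The singular values of $X$ then satisfy $\sigma_d(X)\ge\|\Gamma_2\|+c\sqrt N$.

**Step 2: the embedding retains every signal direction.** By (F2), w.h.p.

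$$
c\sqrt{(1+\beta)N}\le\sigma_d(X)\le\sigma_1(X)\le C\sqrt{(1+\beta)N}.
$$

Using Step 1 for bounded $\beta$ and this inequality for large $\beta$, we get $\sigma_d(X)-\|\Gamma_2\|\ge c\sqrt{(1+\beta)N}$. Every unit vector $u$ in the range of $G_d$ satisfies

$$
\sigma_d(X)\le|X^\top u|\le\sqrt{1+\beta}\,\|\Gamma_1\|\,|V^\top u|+\|\Gamma_2\|,
$$

so $|V^\top u|\ge c$. Let $Z\in\mathbb R^{N\times d}$ be the PCA embedding, rescaled so that $\|Z\|=1$. We have shown that $\sigma_d(V^\top Z)\ge c$ w.h.p.

**Step 3: k-means cannot fit the remaining noise.** The column space of $(I-\Pi)Z$ has dimension at most $d$, and its law is invariant under rotations of $\ker\Pi$. We may thus couple it to lie in the column space of $(I-\Pi)\Gamma$, where $\Gamma\in\mathbb R^{N\times d}$ is standard Gaussian. By (F1), (F2) and a union bound, w.h.p.

$$
\sigma_d((I-\Pi)\Gamma)\ge\sqrt N/2,\qquad\max_a\|P_a(I-\Pi)\Gamma\|_F\le\sqrt{nd}+2\sqrt{N\ell}.
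$$

Hence $\max_a\|P_a(I-\Pi)Z\|_F\le5\sqrt\ell$. The k-means clustering maximizes $\|P_aZ\|_F$, so

$$
\|P_{\hat a}\Pi Z\|_F\ge\|P_yZ\|_F-5\sqrt\ell\ge\|\Pi Z\|_F-5\sqrt\ell .
$$

Since $\|\Pi Z\|_F\le\sqrt d$, this gives $\|(I-P_{\hat a})\Pi Z\|_F^2\le10\sqrt{d\ell}$. By Step 2, $\|(I-P_{\hat a})V\|_F^2=o(d)$. Thus $q(P_{\hat a})\to1$, and Lemma A.1(i) concludes. ∎

### D.2 Proof of Part (ii)

Here $b\le1-\varepsilon$, so $\beta$ is bounded.

**Step 1: reduction to a uniform subspace.** Consider the auxiliary model in which $\Pi=VV^\top$ is uniform among projectors of rank $d$, and the columns of $X$ are i.i.d. $\mathcal N(0,I+\beta\Pi)$. Let $\bar{\mathbb P}$ be the law of $G_m$ in this model.

By rotation invariance, $\operatorname{KL}(\operatorname{Law}(G_m\mid\Pi)\,\|\,\bar{\mathbb P})$ does not depend on $\Pi$. It therefore equals the auxiliary mutual information $\mathbb I_{\rm aux}(\Pi;G_m)$. A mutual information is at most the average divergence from any fixed reference law, so

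$$
\mathbb I(y;G_m)\le\mathbb I_{\rm aux}(\Pi;G_m).
$$

Steps 2 to 4 take place in the auxiliary model. The posterior density of $\Pi$ given $G$ is $g_G(\Pi)\propto e^{t\langle\Pi,G\rangle}$, with $t=\beta/(2+2\beta)$.

Equip the Grassmannian with the metric $\|\dot V\|_F$ on tangent vectors satisfying $V^\top\dot V=0$. For symmetric $M$, rotating each column of $V$ toward each column of $V_\perp$ gives the gradient and the Laplacian

$$
\nabla\langle M,\Pi\rangle=2(I-\Pi)MV,\qquad\operatorname{Lap}\langle M,\Pi\rangle=2\big(d\operatorname{Tr}M-N\langle M,\Pi\rangle\big). \tag{17}
$$

This manifold is compact and connected, and its Ricci curvature is $N-2$ times the metric. By the criterion of Bakry and Émery (1985), every smooth positive density $g$ with respect to the uniform law satisfies

$$
\int g\log g\le\frac1{2(N-2)}\int g\,\|\nabla\log g\|_F^2 . \tag{18}
$$

**Step 2: there is no outlying eigenvalue.** Write $X=\Sigma^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. For unit vectors $u,v$, put $w=\Sigma^{1/2}u$. Following Gordon (1985), compare the processes

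$$
\langle w,\Gamma v\rangle+|w|\,\xi\qquad\text{and}\qquad|w|\langle\xi',v\rangle+\langle\xi'',w\rangle,
$$

where $\xi\in\mathbb R$, $\xi'\in\mathbb R^p$ and $\xi''\in\mathbb R^N$ are independent standard Gaussians. The variances agree. The covariance of the first exceeds that of the second by $(|w||\tilde w|-\langle w,\tilde w\rangle)(1-\langle v,\tilde v\rangle)\ge0$. By Slepian's lemma, the first has the smaller expected supremum, and this supremum has mean at least $\mathbb E\|X\|$.

With $x=|\Pi u|^2$, we have $|w|\le1+\beta x/2$ and $\langle\xi'',w\rangle\le(1-x/2)|\xi''|+\sqrt{1+\beta}\,|\Pi\xi''|$. Since $\beta\sqrt p\le\sqrt N$,

$$
\mathbb E\|X\|\le\mathbb E\Big[|\xi'|+|\xi''|+\tfrac12\big(\beta|\xi'|-|\xi''|\big)_++\sqrt{1+\beta}\,|\Pi\xi''|\Big]\le\sqrt p+\sqrt N+O(\sqrt d).
$$

Fix $\theta>0$. By (F1) and (F2), the event

$$
\Omega=\Big\{\|G\|\le N\big((1+\sqrt\gamma)^2+\theta\big),\quad\lambda_{\min}(V^\top GV)\ge N\big(\gamma(1+\beta)-\theta\big)\Big\}
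$$

fails with probability exponentially small in $N$.

**Step 3: the principal subspace has small overlap.** Let $Q$ be the projector onto the range of $G_m$, and let $\phi=\langle Q,\Pi\rangle=\|Q\Pi\|_F^2$. Given $G$, integration by parts against $g_G$ shows that $\operatorname{Lap}\phi+\langle\nabla\phi,\nabla\log g_G\rangle$ has mean zero. By (17),

$$
\mathbb E\Big[N\phi-2t\big(\operatorname{Tr}(\Pi QG)-\operatorname{Tr}(Q\Pi G\Pi)\big)\Big]=md .
$$

We have $QG\preceq\|G\|Q$ and $\Pi G\Pi\succeq\lambda_{\min}(V^\top GV)\,\Pi$. On $\Omega$, the integrand is therefore at least

$$
N\phi\Big(1-\frac{\beta}{1+\beta}\big((1+\sqrt\gamma)^2-\gamma(1+\beta)\big)-2\theta\Big)=N\phi\Big(\frac{(1-b)^2}{1+\beta}-2\theta\Big).
$$

For small fixed $\theta$, this is at least $cN\phi$. Outside $\Omega$ the integrand is at least $-d\|G\|$, and $\mathbb E[d\|G\|\mathbf 1_{\Omega^c}]=o(1)$. Hence $\mathbb E[\phi\mathbf 1_\Omega]\le Cmd/N$. Since also $\mathbb E[d\|G\|^2\mathbf 1_{\Omega^c}]=o(1)$, we obtain

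$$
\mathbb E\big[\|G\|^2\phi\big]\le CNmd. \tag{19}
$$

**Step 4: small overlap implies little information.** The posterior density of $\Pi$ given $G_m$ is $g=\mathbb E[g_G\mid G_m]$. It is smooth and positive, because $\|G\|=\|G_m\|$ is fixed by the conditioning. Differentiating and using Bayes' rule gives

$$
\nabla\log g(\Pi)=2t(I-\Pi)\bar GV,\qquad\bar G=\mathbb E[G\mid G_m,\Pi].
$$

The matrix $\bar G$ commutes with $Q$, and $\|\bar G\|\le\|G\|$. The commutator $H=\bar G\Pi-\Pi\bar G$ is skew-symmetric, with $\|H\|_F^2=2\|(I-\Pi)\bar GV\|_F^2$.

The density $g$ is invariant under rotations that fix the range of $Q$ pointwise. Differentiating along these rotations gives $\langle H,B\rangle=0$ for every skew-symmetric $B$ with $QB=0$. Thus $(I-Q)H(I-Q)=0$, and so $\|H\|_F^2\le2\|QH\|_F^2$. Moreover,

$$
\|QH\|_F=\|\bar GQ\Pi-Q\Pi\bar G\|_F\le2\|G\|\sqrt\phi .
$$

It follows that $\|\nabla\log g\|_F^2\le16t^2\|G\|^2\phi$. By (18) and (19),

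$$
\mathbb I_{\rm aux}(\Pi;G_m)\le\frac{8t^2}{N-2}\,\mathbb E\big[\|G\|^2\phi\big]\le C\beta^2md\le C'\,\frac{m\Delta^4}{d}.
$$

**Step 5: conclusion.** Return to model (1) and fix $h\in(0,1)$. By Lemma A.1(ii), for each fixed $a$ the event $\hom(a,y)\ge h$ has probability at most $e^{-(h-o(1))N\ell}$. Let $\hat a$ be computed from $G_m$. Apply the data-processing inequality to the indicator of $\hom(\hat a,y)\ge h$, under the joint law and under the product of its marginals. This gives Fano's inequality

$$
\mathbb P\big(\hom(\hat a,y)\ge h\big)\le\frac{\mathbb I(y;G_m)+\log2}{(h-o(1))N\ell}.
$$

The right side tends to zero when $m\Delta^4=o(Nd\ell)$. ∎
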